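# Sharp variance inequalities for tilted random probability measures with shape-constrained Lévy densities, and the convergence of their urn samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the normalization of a completely random measure whose law is tilted by $e^{-\gamma T}T^{-q}$, where $T$ is the total mass and $\gamma,q\ge0$. We prove two sharp Poincaré inequalities for polynomial functionals of $P$. If the Lévy density $\rho_x(s)$ is log-concave in $\log s$ and $s\rho_x(s)$ is nonincreasing, the posterior variance of a functional after $n$ observations is at most $1/(n+q)$ times the posterior mean of the variance of its influence function. If $s^{1+\alpha}\rho_x(s)$ is nonincreasing, with $0\le\alpha<1$ and $q+\alpha>0$, the prior satisfies the same inequality with constant $1/\{(1+\alpha)(q+\alpha)\}$. The Poisson–Dirichlet process shows that both constants are optimal. We apply the inequalities to the Gibbs samplers that target the law of a sample from $P$. For every random probability measure, the random-scan relaxation time divided by $n^2$ converges to the Poincaré constant. For homogeneous intensities satisfying the first shape condition, the partition chain mixes from the worst start in exactly order $n^2$ random-scan updates, or in $O(n\log n)$ systematic sweeps, with or without augmentation.

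## 1. Introduction

The posterior of a Dirichlet process with total mass $\theta$ is a Dirichlet process with total mass $n+\theta$ (Ferguson [9]), and this one number controls its spread. Stannat [25] proves that, under a Dirichlet process, the variance of a smooth functional is at most the mean variance of its influence function divided by the total mass.

Lau [19], following James [13], studies a much larger conjugate class. Its members are normalized completely random measures (CRMs) whose laws are tilted by $e^{-\gamma T}T^{-q}$. It contains the normalized CRMs of Regazzini et al. [24] and the Poisson–Dirichlet process of Pitman and Yor [23]. Observing $n$ data points adds fixed atoms and replaces $q$ by $n+q$. This raises the question whether $n+q$ controls the spread of the posterior as $n+\theta$ does. A second question comes from the simulations in Lau [19], Section 5. Two Pólya urn Gibbs samplers are run there, one of them with an augmented variable, and no rate is available to say how much warm-up they need.

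The answers known to us rely on special algebraic structure. Last and Picker [18] give a recent stochastic analysis of the Dirichlet process. For functions of the *ranked weights* of the Poisson–Dirichlet process, Petrov [21] finds the spectrum and Feng et al. [8] prove functional inequalities. The variance form on the labelled process is studied by Feng and Sun [7] and Zhang [26], and Forman et al. [10] construct a stationary measure-valued diffusion for that process. Urn chains with explicit eigenvalues are analysed by Khare and Zhou [16] and Fulman [11]. Ascolani et al. [2] obtain a scaling limit at time scale $n^2$ under a finite Dirichlet prior. We know of no earlier Poincaré inequality of this type for the labelled Poisson–Dirichlet process or the normalized generalized gamma process, nor of a mixing rate for the urn sampler of the latter.

This article answers both questions under shape conditions that hold for every example in Lau [19], Section 4. Write $V_F(P)$ for the variance under $P$ of the influence function of a polynomial functional $F$. Under the log-concavity condition (L) of Section 2, we prove
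$$
\operatorname{Var}(F(P)\mid X_1,\dots,X_n)\le \frac{E[V_F(P)\mid X_1,\dots,X_n]}{n+q}.
$$
When $s^{1+\alpha}\rho_x(s)$ is nonincreasing and $q+\alpha>0$, we prove
$$
\operatorname{Var}F(P)\le \frac{E[V_F(P)]}{(1+\alpha)(q+\alpha)}.
$$
The intensity may be non-homogeneous, and neither constant can be improved. The Poisson–Dirichlet process is thus extremal in an infinite-dimensional family, and its random-scan urn sampler has relaxation time asymptotic to $n^2/\{(1+\alpha)(q+\alpha)\}$. The posterior inequality also gives worst-case mixing times of the partition chain for homogeneous intensities satisfying (L). Some condition is needed: we exhibit a Lévy density whose sampler has stretched exponential relaxation time. As in Lau's simulations, the samplers target the urn distribution itself. Posteriors of mixture models are not treated.

Section 2 fixes the model, and Section 3 states the inequalities. Section 4 treats the generalized gamma and generalized Dirichlet processes. Section 5 concerns the samplers, and Section 6 concludes. Proofs are in the Appendix.

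Several tools are borrowed. The augmented variable is due to James [13] and James et al. [14]. The duality argument behind Proposition 3.2 adapts Hörmander's [12] method, in the form commonly used to prove the inequality of Brascamp and Lieb [4]. Passing from gamma variables to the simplex is a known device for spectral gaps; see Barthe and Wolff [3]. The mixing proof combines the local-to-global argument of Kaufman and Oppenheim [15] and Alev and Lau [1] with Nash's method (Diaconis and Saloff-Coste [6]).

## 2. The class of random probability measures

Let $\mathbb X$ be a Polish space with a non-atomic probability measure $\eta$. Consider a CRM without drift or fixed atoms whose intensity is $\eta(dx)\rho_x(s)\,ds$. We assume that $\int_0^\infty\rho_x(s)\,ds=\infty$ for every $x$, and that $\int_0^\infty\min(1,s)\rho_x(s)\,ds$ is finite and $\eta$-integrable. The total mass $T$ then lies in $(0,\infty)$ almost surely.

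Fix $\gamma,q\ge0$ such that $e^{-\gamma T}T^{-q}$ is integrable. Let the law of $\mu$ have density proportional to this factor with respect to the law of the CRM. From now on $T=\mu(\mathbb X)$, and $P=\mu/T$ is the *normalized tilted CRM*. It is *homogeneous* if $\rho_x$ does not depend on $x$.

**Definition 2.1.** For $0\le\alpha<1$, condition $(\mathrm M_\alpha)$ holds if $s\mapsto s^{1+\alpha}\rho_x(s)$ is nonincreasing for every $x$. Condition (L) holds if $(\mathrm M_0)$ holds and, for every $x$, the function $y\mapsto\log\rho_x(e^y)\in[-\infty,\infty)$ is concave.

The exponential tilt amounts to replacing $\rho_x(s)$ by $e^{-\gamma s}\rho_x(s)$, which preserves both conditions. We therefore take $\gamma=0$ in all formulas and proofs.

Given $\mu$, let $X_1,X_2,\dots$ be independent with law $P$. Write $\mathbf X_n=(X_1,\dots,X_n)$. Its distinct values are $Y_k$, their multiplicities are $n_k$, and the ties define a partition $\mathbf p_n$ of $\{1,\dots,n\}$. For $n+q>0$, set $U_n=Z/T$, where $Z\sim\mathrm{Gamma}(n+q,1)$ is independent of $(\mu,\mathbf X_n)$.

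We use the following posterior representation (Lau [19], Theorem 3.2; see also [13, 14]). Given $\mathbf X_n$ and $U_n=u$,
$$
\mu\overset d=\mu^{(u)}+\sum_k J_k\delta_{Y_k}. \tag{2.1}
$$
Here $\mu^{(u)}$ is a CRM with intensity $\eta(dx)e^{-us}\rho_x(s)\,ds$, the jump $J_k$ has density proportional to $s^{n_k}e^{-us}\rho_{Y_k}(s)$, and all the terms are independent. For $n=0$ and $q>0$ the sum is empty and (2.1) is ordinary exponential tilting.

In the homogeneous case the $Y_k$ are independent with law $\eta$ given $\mathbf p_n$. By Lau [19], Proposition 3.2, a given partition has probability
$$
\frac{c_0}{\Gamma(n+q)}\int_0^\infty u^{n+q-1}e^{-\psi(u)}\prod_k\tau_{n_k}(u)\,du. \tag{2.2}
$$
Here $\psi(u)=\int(1-e^{-us})\rho(s)\,ds$, $\tau_j(u)=\int s^je^{-us}\rho(s)\,ds$, and $c_0$ is the normalizing constant of the tilt.

**Definition 2.2.** A *polynomial functional* has the form $F(P)=\int w\,dP^{\otimes d}$ with $w$ bounded and measurable. Its influence function, and the variance of that function, are
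$$
\dot F_P(x)=\frac{d}{dt}F\big((1-t)P+t\delta_x\big)\Big|_{t=0},\qquad V_F(P)=\int\dot F_P(x)^2\,P(dx).
$$
The *Poincaré constant* $C_*\in[0,\infty]$ of a random probability measure $P$ is the infimum of the $C\ge0$ such that $\operatorname{Var}F(P)\le C\,E[V_F(P)]$ for all polynomial $F$.

Note that $\int\dot F_P\,dP=0$. Polynomial functionals form an algebra. By polynomial approximation in $C^1$, the inequalities below extend to continuously differentiable functions of finitely many of them.

## 3. Variance inequalities for the polynomially and exponentially tilted law

### 3.1. The augmented measure

We first prove an inequality for the rescaled measure $U_n\mu$ given $U_n$, and then remove the conditioning. For a finite nonzero measure $\xi$, write $|\xi|=\xi(\mathbb X)$ and
$$
\partial_xG(\xi)=\frac{d}{ds}G(\xi+s\delta_x)\Big|_{s=0},\qquad I_G(\xi)=\int(\partial_xG(\xi))^2\,\xi(dx).
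$$
We say that a random measure $\xi$ has property $(\mathrm P_\alpha)$ if
$$
(1+\alpha)\operatorname{Var}G(\xi)\le E[I_G(\xi)]
$$
for every $G(\xi)=|\xi|^{1+\alpha}F(\xi/|\xi|)-c|\xi|$ with $F$ polynomial and $c\in\mathbb R$.

**Proposition 3.1.** *Let $\mu$ be a tilted CRM as in Section 2.*

1. *If $(\mathrm M_\alpha)$ holds and $q>0$, then $U_0\mu$ has property $(\mathrm P_\alpha)$ conditionally on $U_0$.*
2. *If* (L) *holds and $n\ge1$, then $U_n\mu$ has property $(\mathrm P_0)$ conditionally on $(U_n,\mathbf X_n)$.*

*Proof.* See Appendix A.1. ∎

**Proposition 3.2.** *Let $\mu$ be any random measure with total mass $T\in(0,\infty)$. Let $r>0$ and $0\le\alpha<1$. Put $U=Z/T$, where $Z\sim\mathrm{Gamma}(r,1)$ is independent of $\mu$. If $U\mu$ has property $(\mathrm P_\alpha)$ given $U=u$ for almost every $u$, then $\mu/T$ has Poincaré constant at most $1/\{(1+\alpha)(r+\alpha)\}$.*

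*Proof.* See Appendix A.2. ∎

Proposition 3.2 is the main step. Mixing over $U$ adds a variance term that the conditional inequality does not seem to control. The proof shows that, for homogeneous functions $G$, the slack in the conditional inequality is enough to pay for this term.

### 3.2. The posterior law

**Theorem 3.1.** *Let $P$ be a normalized tilted CRM satisfying* (L), *and let $n\ge1$. For almost every sample, and simultaneously for all polynomial $F$,*
$$
\operatorname{Var}(F(P)\mid\mathbf X_n)\le\frac{1}{n+q}\,E[V_F(P)\mid\mathbf X_n]. \tag{3.1}
$$

*Proof.* See Appendix A.3. ∎

The constant depends neither on the intensity nor on the pattern of ties. Take $F(P)=Pg:=\int g\,dP$ with $g$ bounded. The law of total variance turns (3.1) into
$$
\operatorname{Var}(Pg\mid\mathbf X_n)\le\frac{\operatorname{Var}(g(X_{n+1})\mid\mathbf X_n)}{n+q+1}. \tag{3.2}
$$
So the posterior variance of a mean never exceeds its variance under the Dirichlet process with the same expectation and total mass $n+q$.

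### 3.3. The prior law

**Theorem 3.2.** *Let $P$ be a normalized tilted CRM satisfying $(\mathrm M_\alpha)$, with $q+\alpha>0$. Then*
$$
C_*\le\frac1{(1+\alpha)(q+\alpha)}. \tag{3.3}
$$

*Proof.* See Appendix A.3. ∎

Theorem 3.2 needs no concavity, but it says nothing when $\alpha=q=0$. Under (L), that case is covered by the next result.

**Proposition 3.3.** *Assume* (L). *Let $\lambda$ be the supremum of $\operatorname{Var}(Pg)/\operatorname{Var}g(X_1)$ over bounded $g$ with positive denominator. Then*
$$
\frac{\lambda}{1-\lambda}\le C_*\le\frac1{(1+q)(1-\lambda)}.
$$
*In the homogeneous case $\lambda=\mathbb P(X_1=X_2)<1$, so $C_*$ is finite.*

*Proof.* See Appendix A.4. ∎

**Remark 3.1.** The lower bound is the best constant for linear functionals. Under (L), linear functionals therefore determine $C_*$ up to an additive error of one.

## 4. The generalized gamma process and the generalized Dirichlet process

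For a smooth positive density, put $k_x(s)=s\rho_x(s)$. Then $(\mathrm M_\alpha)$ says that $-sk_x'(s)/k_x(s)\ge\alpha$, and (L) says that this ratio is nonnegative and nondecreasing.

### 4.1. Generalized gamma process

Let $\rho_x(s)=\theta s^{-1-\alpha}e^{-b(x)s}/\Gamma(1-\alpha)$ with $b(x)\ge0$, subject to the integrability assumptions of Section 2. The ratio equals $\alpha+b(x)s$, so (L) and $(\mathrm M_\alpha)$ both hold. In particular, the normalized generalized gamma process with $\alpha>0$ has $C_*\le1/\{\alpha(1+\alpha)\}$, whatever $\theta$ and $b$ are. For the normalized inverse Gaussian process this gives $C_*\le4/3$.

Taking $0<\alpha<1$ and $b=\gamma=0$ gives the Poisson–Dirichlet process with parameters $(\alpha,q)$.

**Proposition 4.1.** *For the Poisson–Dirichlet process with $0<\alpha<1$ and $q\ge0$,*
$$
C_*=\frac1{(1+\alpha)(q+\alpha)},
$$
*and equality holds in (3.1) for $F(P)=P(\{X_1\})$.*

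*Proof.* See Appendix A.5. ∎

**Remark 4.1.** For $\alpha=0$ and constant $b>0$, every tilt $q<\theta$ yields the same Dirichlet process, because $T$ is independent of $P$. Letting $q\uparrow\theta$ in (3.3) recovers Stannat's constant $1/\theta$, which linear functionals attain. Hence (3.3) is also sharp at $\alpha=0$.

### 4.2. Generalized Dirichlet process

Here $k(s)=\theta(1-e^{-cs})/(e^s-1)$ with $c>0$, and
$$
-\frac{sk'(s)}{k(s)}=\frac{s}{1-e^{-s}}-\frac{cs}{e^{cs}-1}.
$$
The first fraction increases from one and the second decreases from one. Thus (L) holds, and Theorem 3.1 and Proposition 3.3 apply to every admissible tilt.

## 5. Convergence of the Pólya urn Gibbs samplers

Let $n\ge2$, and let $\mathbf X_{-i}$ be $\mathbf X_n$ without $X_i$. The *marginal update* at site $i$ draws $X_i$ from its law given $\mathbf X_{-i}$. The *augmented update* first draws $U_n$ given $\mathbf X_n$, and then draws $X_i$ given $(U_n,\mathbf X_{-i})$. These are the steps of algorithms A.3 and A.4 of Lau [19]. On functions of $\mathbf X_n$ they act respectively by
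$$
K_if=E[f\mid\mathbf X_{-i}],\qquad K_if=E\big[E[f\mid U_n,\mathbf X_{-i}]\,\big|\,\mathbf X_n\big].
$$
Both operators are self-adjoint on $L^2$, with spectrum in $[0,1]$.

A *random-scan update* chooses $i$ uniformly, and a *sweep* updates $i=1,\dots,n$ in turn. The random-scan relaxation time is
$$
\sup_f\frac{\operatorname{Var}f}{\mathcal E(f)},\qquad \mathcal E(f)=\frac1n\sum_{i=1}^nE[f(f-K_if)],
$$
where $f$ ranges over bounded nonconstant functions. We denote it by $t_n$ for the marginal update and by $t_n^{\rm aug}$ for the augmented one.

**Theorem 5.1.**

1. *For any random probability measure $P$ on $\mathbb X$,*
$$t_n\le n+C_*n^2\quad\text{and}\quad t_n/n^2\to C_*.$$
*For a normalized tilted CRM, the same holds for $t_n^{\rm aug}$.*
2. *Under* (L),
$$t_n\le t_n^{\rm aug}\le\frac{n+q}{n+q-1}\,t_n .$$
3. *Under* (L), *for either update,*
$$\operatorname{Var}(K_n\cdots K_1f)\le\Big(1-\frac1{9(1+nC_*)}\Big)\operatorname{Var}f .$$

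*Proof.* See Appendix A.6. ∎

Under the assumptions of Theorem 3.2, both relaxation times are therefore at most $n+n^2/\{(1+\alpha)(q+\alpha)\}$. This is asymptotically exact for the Poisson–Dirichlet process. Statement 2 shows that augmentation, which avoids the integrals in the marginal urn weights, costs almost nothing in relaxation time.

In the homogeneous case each update induces a Markov chain on partitions. The next result bounds its warm-up from any start, including the partition into singletons used by Lau [19].

**Theorem 5.2.** *Let $P$ be a homogeneous normalized tilted CRM satisfying* (L). *There is a constant $A$, depending only on $(\rho,\gamma,q)$, with the following properties for either update. For every $n\ge2$, every $0<\varepsilon\le1/2$ and every initial partition, the $\chi^2$ divergence of the chain from the law of $\mathbf p_n$ is at most $\varepsilon$*

1. *after $An^2\log(1/\varepsilon)$ random-scan updates;*
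2. *after $An\log(n/\varepsilon)$ sweeps.*

*For large $n$, the worst-case total variation mixing time of the random-scan chain is at least $n^2/A$. It is therefore of exact order $n^2$.*

*Proof.* See Appendix A.7. ∎

These conclusions do not hold for all Lévy densities.

**Proposition 5.1.** *Let $q=\gamma=0$. Let $\rho(s)=1/s$ on $\bigcup_{j\ge0}[4^{-j},1.1\cdot4^{-j}]$, and $\rho(s)=0$ elsewhere. Then $t_n\ge\exp(cn^{1/3})$ for some $c>0$ and all large $n$. In particular, $C_*=\infty$.*

*Proof.* See Appendix A.8. ∎

## 6. Conclusion and further research

Under (L), the exponent $n+q$ produced by the conjugate update bounds posterior variances as the total mass does for a Dirichlet process. Under $(\mathrm M_\alpha)$ with $\alpha>0$, the Poisson–Dirichlet process has the largest Poincaré constant for a given $q$. These inequalities give convergence rates for the urn samplers without any knowledge of their eigenfunctions.

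Three questions remain open here. The first is to characterize the intensities with $C_*<\infty$ outside the class (L). The second is whether the factor $\log n$ for sweeps in Theorem 5.2 can be removed. The third is to treat a general tilting function of $T$. Proposition 3.2 applies to such laws, but a substitute for Proposition 3.1 would be needed.

## Appendix

### A.1. Proof of Proposition 3.1

Put $a=1+\alpha$. We need two one-dimensional inequalities.

*First inequality.* Suppose that $s^\alpha k(s)$ is nonnegative and nonincreasing, and that $g\in C^1[0,\infty)$ has $g(0)=0$. By Cauchy–Schwarz, $a\,g(s)^2\le s^a\int_0^sg'(v)^2v^{-\alpha}dv$. Hence
$$
a\int_0^\infty g(s)^2k(s)e^{-s}\frac{ds}s
\le\int_0^\infty g'(v)^2v^{-\alpha}\int_v^\infty s^\alpha k(s)e^{-s}\,ds\,dv
\le\int_0^\infty g'(v)^2k(v)e^{-v}\,dv. \tag{A.1}
$$

*Second inequality.* Let $J$ have density $f(s)\propto s^{l-1}k(s)e^{-s}$, where $k$ is nonincreasing and $\log k(e^y)$ is concave. For Lipschitz $g$,
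$$
\operatorname{Var}g(J)\le E[Jg'(J)^2]. \tag{A.2}
$$
This is a case of the Brascamp–Lieb inequality. We give a proof that needs no smoothness of $k$.

For $0<t<1$, let $J_t$ have density proportional to $f(s)e^{(1-t)s}$. The density of $tJ_t$ with respect to $f$ is proportional to $k(s/t)/k(s)$, which is nonincreasing by concavity. So $tJ_t$ is stochastically smaller than $J$, that is, $\mathbb P(J_t>s)\le\mathbb P(J>ts)$. Subtract $\mathbb P(J>s)$, divide by $1-t$ and let $t\uparrow1$. This gives
$$
\operatorname{Cov}(1_{\{J>s\}},J)\le sf(s)\quad\text{for almost every }s.
$$
The kernel $\kappa(s,v)=\operatorname{Cov}(1_{\{J>s\}},1_{\{J>v\}})$ is symmetric and nonnegative. As in Cacoullos [5],
$$
\operatorname{Var}g(J)=\iint g'(s)g'(v)\kappa(s,v)\,ds\,dv\le\int g'(s)^2\operatorname{Cov}(1_{\{J>s\}},J)\,ds,
$$
and (A.2) follows.

*Statement 1.* Put $k_x(s)=s\rho_x(s)$. By (2.1), given $U_0=u$, the measure $\xi=u\mu$ is a CRM with intensity $\eta(dx)k_x(s/u)e^{-s}ds/s$. Its total mass has all moments. The Poincaré inequality for Poisson processes (Last and Penrose [17], Theorem 18.7) gives
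$$
\operatorname{Var}G(\xi)\le E\iint\{G(\xi+s\delta_x)-G(\xi)\}^2\,k_x(s/u)e^{-s}\frac{ds}{s}\,\eta(dx).
$$
Apply (A.1) for fixed $(\xi,x)$, and then the Mecke formula ([17], Theorem 4.1):
$$
a\operatorname{Var}G(\xi)\le E\iint\{\partial_xG(\xi+s\delta_x)\}^2k_x(s/u)e^{-s}\,ds\,\eta(dx)=E[I_G(\xi)].
$$

*Statement 2.* Now $a=1$, so $\partial_xG$ is bounded. By (2.1), $\xi=u\mu$ is the independent sum of a CRM $\xi_0$ as above and the atoms $uJ_k\delta_{Y_k}$. Each $uJ_k$ has a density of the form required in (A.2).

By the Efron–Stein inequality, $\operatorname{Var}G(\xi)$ is at most the sum of the expected variances in each component with the others held fixed. The argument for statement 1 bounds the term for $\xi_0$ by $E\int(\partial_xG(\xi))^2\xi_0(dx)$. Inequality (A.2) bounds the term for the $k$th atom by $E[uJ_k(\partial_{Y_k}G(\xi))^2]$. These bounds add up to $E[I_G(\xi)]$. ∎

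### A.2. Proof of Proposition 3.2

Put $a=1+\alpha$, $P=\mu/T$ and $\xi=U\mu=ZP$. Let $F$ be polynomial with $EF(P)=0$, and let $G(\xi)=Z^aF(P)$. Then $EG=0$ and $\partial_xG=Z^{a-1}(aF+\dot F_P(x))$, so
$$
\int\partial_xG\,\xi(dx)=aG,\qquad I_G=Z^{2a-1}(a^2F^2+V_F). \tag{A.3}
$$
We shall prove
$$
aE[G^2]\le E[I_G]. \tag{A.4}
$$
This suffices. Indeed $Z$ is independent of $P$ and $EZ^{2a}=(r+2a-1)EZ^{2a-1}$. So (A.4) reads $\{a(r+2a-1)-a^2\}\operatorname{Var}F\le EV_F$, and the coefficient equals $(1+\alpha)(r+\alpha)$.

*Step 1: the slack in the conditional inequality.* The variable $\log U$ has the smooth positive density
$$
p(y)=e^{ry}E[T^r\exp(-e^yT)]/\Gamma(r).
$$
Given $\log U=y$, the law of $\mu$ is its original law reweighted by $T^r\exp(-e^yT)$. We use the subscript $y$ for this conditional law, and set
$$
m(y)=E_yZ,\qquad\varphi(y)=E_yG.
$$
We have $Z=e^yT$ and $G(\xi)=e^{ay}G(\mu)$. Differentiation under the expectation, which the exponential factor justifies, gives
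$$
(\log p)'=r-m,\qquad m'=m-\operatorname{Var}_yZ,\qquad\varphi'=a\varphi-\operatorname{Cov}_y(G,Z).
$$
Apply $(\mathrm P_\alpha)$ to $G-cZ$. By (A.3), $E_yI_{G-cZ}=E_yI_G-2ac\varphi+c^2m$. Expanding the variance, we obtain for almost every $y$ and all real $c$
$$
E_yI_G-a\operatorname{Var}_yG\ge a\{2c(\varphi'-\alpha\varphi)-c^2D\},\qquad D=m'-\frac\alpha am. \tag{A.5}
$$

*Step 2: a dual estimate.* Let $\langle\cdot\rangle$ denote integration against $p$. Note that $\langle m\rangle=EZ=r$. Hence
$$
\langle g'\rangle=\langle(m-r)g\rangle \tag{A.6}
$$
whenever $g$ is a constant plus a function in $C_c^\infty(\mathbb R)$. For $j\in C_c^\infty(\mathbb R)$, put
$$
\tilde j=j-\langle j\rangle,\qquad \delta j=(m-r)j-j',\qquad f_j=\delta j-\alpha\tilde j .
$$
We claim that
$$
\langle Dj^2\rangle\le\langle f_j^2\rangle. \tag{A.7}
$$
Applying (A.6) to $j$, $j^2$ and $(m-r)j^2$ gives
$$
\langle\delta j\rangle=0,\qquad2\langle j\,\delta j\rangle=\langle(m-r)j^2\rangle,\qquad\langle(\delta j)^2\rangle=\langle j'^2\rangle+\langle m'j^2\rangle.
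$$
Therefore
$$
\langle f_j^2\rangle-\langle Dj^2\rangle=\langle j'^2\rangle+\alpha^2\langle\tilde j^2\rangle+\alpha r\langle j^2\rangle-\frac{\alpha^2}{a}\langle mj^2\rangle .
$$
By Cauchy–Schwarz, $(\alpha^2/a)j^2\le\alpha\langle j\rangle^2+\alpha^2\tilde j^2$. By (A.6), $\langle m\tilde j^2\rangle=r\langle\tilde j^2\rangle+2\langle\tilde jj'\rangle$. Since $m\ge0$, we conclude that
$$
\langle f_j^2\rangle-\langle Dj^2\rangle\ge\langle(j'-\alpha^2\tilde j)^2\rangle+\{\alpha^2-\alpha^4+\alpha(1-\alpha)r\}\langle\tilde j^2\rangle\ge0 .
$$
This proves (A.7).

*Step 3: density.* The functions $f_j$ form a dense subspace of the mean-zero functions in $L^2(p)$. To see this, let $h$ have mean zero and be orthogonal to all of them. Then
$$
0=\langle h(\delta j-\alpha j)\rangle=-\int h(y)e^{-\alpha y}\,\big(jpe^{\alpha y}\big)'\,dy.
$$
The products $jpe^{\alpha y}$ exhaust $C_c^\infty(\mathbb R)$. So $h$ is a multiple of $e^{\alpha y}$, and $\langle h\rangle=0$ forces $h=0$.

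*Step 4: conclusion.* We have $\varphi\in L^2(p)$ and $\langle\varphi\rangle=0$. By (A.6), $\langle j(\varphi'-\alpha\varphi)\rangle=\langle\varphi f_j\rangle$. Take $c=j(y)$ in (A.5), integrate, and use (A.7):
$$
E[I_G]-a\langle\operatorname{Var}_yG\rangle\ge a\{2\langle\varphi f_j\rangle-\langle f_j^2\rangle\}.
$$
Let $f_j\to\varphi$ in $L^2(p)$. The right side tends to $a\langle\varphi^2\rangle$. Since $E[G^2]=\langle\operatorname{Var}_yG\rangle+\langle\varphi^2\rangle$, we obtain (A.4). ∎

### A.3. Proofs of Theorems 3.1 and 3.2

Fix a sample for which (2.1) holds. Under the posterior, $U_nT\sim\mathrm{Gamma}(n+q,1)$ is still independent of $\mu$. Proposition 3.1(2) and Proposition 3.2, with $r=n+q$ and $\alpha=0$, give Theorem 3.1.

For $q>0$, Proposition 3.1(1) and Proposition 3.2, with $r=q$, give Theorem 3.2.

Suppose now that $q=0$, so that $\alpha>0$. For $u\ge1$, condition $(\mathrm M_\alpha)$ gives $k_x(s/u)\ge u^\alpha k_x(s)$. The Laplace exponent of $T$ therefore satisfies
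$$
\psi(u)=\iint(1-e^{-s})k_x(s/u)\frac{ds}s\,\eta(dx)\ge u^\alpha\psi(1).
$$
Hence $ET^{-1}=\int_0^\infty e^{-\psi(u)}du<\infty$, and every tilt $q'\in(0,1]$ is admissible. Apply the result for $q'$ and let $q'\downarrow0$. The functions $F$ and $V_F$ are bounded and $T^{-q'}\le1+T^{-1}$, so dominated convergence finishes the proof. ∎

### A.4. Proof of Proposition 3.3

For $F(P)=Pg$ we have $EV_F=\operatorname{Var}g(X_1)-\operatorname{Var}(Pg)$. This gives the lower bound.

For the upper bound, let $EF=0$ and put $g(X_1)=E[F\mid X_1]$. Then
$$
Eg(X_1)^2=E[F\,Pg]\le\{\lambda\operatorname{Var}F\cdot Eg(X_1)^2\}^{1/2},
$$
so $Eg(X_1)^2\le\lambda\operatorname{Var}F$. By Theorem 3.1 with $n=1$,
$$
\operatorname{Var}F=E\operatorname{Var}(F\mid X_1)+Eg(X_1)^2\le\frac{EV_F}{1+q}+\lambda\operatorname{Var}F .
$$

In the homogeneous case $P=\sum_kp_k\delta_{x_k}$, where the $x_k$ are independent with law $\eta$ and independent of the weights. Thus $\operatorname{Var}(Pg)=E[\sum p_k^2]\operatorname{Var}g(X_1)$, and $E\sum p_k^2=\mathbb P(X_1=X_2)<1$. ∎

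### A.5. Proof of Proposition 4.1

We use two standard facts about the Poisson–Dirichlet process (Pitman [22]). First, a size-biased weight $B$ has the $\mathrm{Beta}(1-\alpha,q+\alpha)$ law. Second, if $X_1$ has multiplicity $n_1$, the posterior law of $P(\{X_1\})$ is $\mathrm{Beta}(n_1-\alpha,\,n+q-n_1+\alpha)$.

For $F=P(\{X_1\})$ we have $V_F=F(1-F)$, so the second fact gives equality in (3.1).

For the prior, choose a measurable $\sigma:\mathbb X\to\{-1,1\}$ with $\int\sigma\,d\eta=0$. Let $g$ be a polynomial with $g(0)=0$, and set $F(P)=\sum_kg(p_k)\sigma(x_k)$. This is a polynomial functional, because $\sum_kp_k^d\sigma(x_k)$ is the integral of $\sigma(z_1)1_{\{z_1=\dots=z_d\}}$ against $P^{\otimes d}$. We have
$$
V_F=\sum_kp_kg'(p_k)^2-\Big(\sum_kp_kg'(p_k)\sigma(x_k)\Big)^2 .
$$
Averaging over the independent signs gives
$$
\operatorname{Var}F=E[g(B)^2/B],\qquad EV_F=E[(1-B)g'(B)^2].
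$$
Let $g'(p)$ converge uniformly on $[0,1]$ to $(1+\alpha)p^\alpha$. Then
$$
\frac{EV_F}{\operatorname{Var}F}\longrightarrow(1+\alpha)^2\frac{E[(1-B)B^{2\alpha}]}{E[B^{1+2\alpha}]}=(1+\alpha)(q+\alpha).
$$
Together with Theorem 3.2, this identifies $C_*$. ∎

### A.6. Proof of Theorem 5.1

Norms are taken in $L^2$ of the underlying probability space. On functions of $(P,\mathbf X_n)$, let $E_i$ be conditional expectation given $(P,\mathbf X_{-i})$. The $E_i$ are commuting orthogonal projections. Let $\Pi_i$ be conditional expectation given $\mathbf X_{-i}$.

For $f=f(\mathbf X_n)$ we have $E[f\mid\mu,U_n,\mathbf X_{-i}]=E_if$. So for either update,
$$
\|f-E_if\|^2\le E[f(f-K_if)]\le\|f-\Pi_if\|^2, \tag{A.8}
$$
with equality on the right for the marginal update. In particular, $t_n\le t_n^{\rm aug}$.

*Statement 1.* Let $f$ be bounded and put $F(P)=\int f\,dP^{\otimes n}$. Then $\dot F_P=\sum_ig_i$, where $g_i(x)=E[f\mid P,X_i=x]-F(P)$. Given $P$, the variables $g_i(X_i)$ are the projections of $f-F$ onto mutually orthogonal subspaces. Hence
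$$
V_F(P)\le n\sum_i\int g_i^2\,dP\le n\operatorname{Var}(f\mid P). \tag{A.9}
$$
It follows that
$$
\operatorname{Var}f=E\operatorname{Var}(f\mid P)+\operatorname{Var}F\le(1+nC_*)\,E\operatorname{Var}(f\mid P). \tag{A.10}
$$
By the Efron–Stein inequality and (A.8), $E\operatorname{Var}(f\mid P)\le\sum_i\|f-E_if\|^2\le n\mathcal E(f)$. This proves the upper bound for both updates.

Conversely, let $F(P)=\int w\,dP^{\otimes d}$ with $w$ bounded and symmetric. Let $f_n$ be the U-statistic of $\mathbf X_n$ with kernel $w$. Then $f_n\to F(P)$ in $L^2$. Moreover $f_n$ is the sum of a function of $\mathbf X_{n-1}$ and $(d/n)w_n(X_n)$, where $w_n(x)$ is the U-statistic of $\mathbf X_{n-1}$ with kernel $w(x,\cdot)$. By symmetry, for the marginal update,
$$
n^2\mathcal E(f_n)=d^2E\operatorname{Var}(w_n(X_n)\mid\mathbf X_{n-1})\le d^2\|w_n(X_n)-f_{n-1}\|^2 .
$$
Conditioning on $(P,X_n)$ shows that $w_n(X_n)-\int w(X_n,\cdot)\,dP^{\otimes(d-1)}\to0$ in $L^2$. So the right side tends to $EV_F$, and
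$$
\operatorname{Var}f_n\to\operatorname{Var}F,\qquad\limsup_n n^2\mathcal E(f_n)\le EV_F. \tag{A.11}
$$
Taking the supremum over $F$ gives $\liminf t_n/n^2\ge C_*$.

*Statement 2.* Given $\mathbf X_{-i}$, the function $E_if$ is a linear functional of $P$. Theorem 3.1 with $n-1$ observations gives
$$
\|E_if-\Pi_if\|^2\le\frac{\|f-E_if\|^2}{n+q-1}. \tag{A.12}
$$
Since $\|f-\Pi_if\|^2=\|f-E_if\|^2+\|E_if-\Pi_if\|^2$, the outer terms of (A.8) differ by a factor of at most $(n+q)/(n+q-1)$. The statement follows.

*Statement 3.* The function $K_if-\Pi_if$ is either zero or obtained from $E_if-\Pi_if$ by two conditional expectations. So (A.12) gives
$$
\|K_if-E_if\|\le2(n-1)^{-1/2}\|f-E_if\| .
$$
Put $h_0=f$ and $h_i=K_ih_{i-1}$, and define
$$
\Delta_i=\|h_{i-1}-E_ih_{i-1}\|^2,\qquad e_i=h_i-E_ih_{i-1}.
$$
Then $\|e_i\|^2\le4\Delta_i/(n-1)$. By (A.8) and $K_i^2\le K_i$, we also have $\Delta_i\le\|h_{i-1}\|^2-\|h_i\|^2$.

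The operators $M_i=(I-E_i)E_{i-1}\cdots E_1$ are projections with mutually orthogonal ranges, and $\sum_i\|M_if\|^2=E\operatorname{Var}(f\mid P)$. For $l<i$ we have $M_iE_l=M_i$, so
$$
M_if=M_ih_{i-1}-\sum_{l<i}M_ie_l .
$$
Also $\|M_ih_{i-1}\|^2\le\Delta_i$. Minkowski's inequality and Cauchy–Schwarz now give
$$
\{E\operatorname{Var}(f\mid P)\}^{1/2}\le\Big(\sum_i\Delta_i\Big)^{1/2}+\sum_{l=1}^{n-1}\|e_l\|\le3\Big(\sum_i\Delta_i\Big)^{1/2}.
$$
Thus
$$
\|f\|^2-\|K_n\cdots K_1f\|^2\ge\tfrac19E\operatorname{Var}(f\mid P), \tag{A.13}
$$
and (A.10) completes the proof. ∎

### A.7. Proof of Theorem 5.2

The constants $c,C>0$ below depend only on the model. Let $f\ge0$ be a function of $\mathbf p_n$ with $Ef=1$. For $S\subset\{1,\dots,n\}$, put $f_S=E[f\mid\mathbf X_S]$, where $\mathbf X_S=(X_i)_{i\in S}$. Let $b_m$ be the average of $\|f_S\|^2$ over sets of size $m$. Then $1=b_0\le\dots\le b_n=\|f\|^2$. Put $d_m=1-b_{m-1}/b_m$.

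*Step 1: $m(m+q-1)d_m$ is nondecreasing for $2\le m\le n$.*

Let $2\le m<n$, let $|S|=m-1$, and let $i,j\notin S$ be distinct. For bounded $g_1,g_2$,
$$
\operatorname{Cov}(g_1(X_i),g_2(X_j)\mid\mathbf X_S)=\operatorname{Cov}(Pg_1,Pg_2\mid\mathbf X_S).
$$
By (3.2), the conditional correlation of $g_1(X_i)$ and $g_2(X_j)$ is at most $1/(m+q)$. The functions may depend on $\mathbf X_S$, because the exceptional set in Theorem 3.1 does not depend on $F$. Hence
$$
E[f_{S\cup i}f_{S\cup j}]\le\|f_S\|^2+\frac{\|f_{S\cup i}\|^2+\|f_{S\cup j}\|^2-2\|f_S\|^2}{2(m+q)}.
$$
For $|B|=m+1$, let $w_B=(m+1)^{-1}\sum_{i\in B}f_{B\setminus i}$. Expanding the square and averaging over $B$ gives
$$
\operatorname{ave}_B\|w_B\|^2\le b_m-\frac{m(m+q-1)}{(m+1)(m+q)}(b_m-b_{m-1}).
$$
On the other hand, $\operatorname{ave}_BE[w_Bf_B]=b_m$. Cauchy–Schwarz then gives $\operatorname{ave}_B\|w_B\|^2\ge b_m^2/b_{m+1}$. Combining the two bounds and dividing by $b_m$ yields
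$$
m(m+q-1)d_m\le(m+1)(m+q)d_{m+1}.
$$

*Step 2: a Nash inequality.* We claim that
$$
\log b_l\le C(1+l^2d_l)^{2/3},\qquad2\le l\le n. \tag{A.14}
$$
For some $c>0$ we have $\tau_j(2)\ge c^j$ for all $j\ge1$. Restricting the integral in (2.2) to $[1,2]$ shows that every partition of $m\ge2$ points has probability at least $\exp(-Cm\log m)$. By homogeneity, $f_S$ depends only on the partition of $S$. It is nonnegative with mean one, so
$$
\log b_m\le Cm\log m. \tag{A.15}
$$
Put $\Lambda=l(l+q-1)d_l$ and $m=\min\{l,\,2+\lfloor\sqrt{2\Lambda}\rfloor\}$. For $m<i\le l$, Step 1 gives $d_i\le\Lambda/\{i(i-1)\}\le1/2$. So when $m<l$,
$$
\log(b_l/b_m)=-\sum_{i=m+1}^l\log(1-d_i)\le2\Lambda/m\le m.
$$
In all cases $\log b_l\le Cm^{4/3}$, which proves (A.14).

*Step 3: random scan.* Let $f$ be the density of the chain at a given time with respect to the law of $\mathbf p_n$, and put $z=\log\|f\|^2$. One update replaces $f$ by $Kf$, where $K=n^{-1}\sum_iK_i$. Since $K^2\le K$, we have $\|Kf\|^2\le\|f\|^2-\mathcal E(f)$. By (A.8) and (A.12), $\mathcal E(f)\ge(b_n-b_{n-1})/2$ for either update. So $z$ falls by at least $d_n/2$.

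By (A.14) with $l=n$, there is a constant $z_0$ such that this fall is at least $cz^{3/2}/n^2$ whenever $z\ge z_0$. By convexity, each such update raises $z^{-1/2}$ by at least $c/(2n^2)$. Hence $z\le z_0$ after $Cn^2$ updates, whatever the initial partition.

The $\chi^2$ divergence equals $\operatorname{Var}f$. By Theorem 5.1(1), each further update multiplies it by at most $1-1/(n+C_*n^2)$. Since $C_*<\infty$ by Proposition 3.3, statement 1 follows.

*Step 4: sweeps.* Put $\omega=E\operatorname{Var}(f\mid P)/\|f\|^2$. By (A.13), a sweep lowers $z$ by at least $\omega/9$.

Suppose that $\omega\le1/12$. Let $m=\lceil n/2\rceil$ and $F=E[f\mid P]$. For $|S|=m$, Theorem 3.1 and (A.9) give
$$
\|f-f_S\|^2\le\|f-E[F\mid\mathbf X_S]\|^2\le2\|f-F\|^2+\frac{2EV_F}{m+q}\le6\omega b_n .
$$
So $b_m\ge b_n/2$ and $\sum_{l>m}d_l\le12\omega$. Since $n-m\ge n/3$, some $l>m$ has $d_l\le36\omega/n$. Inequality (A.14) then gives
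$$
z\le\log2+\log b_l\le C(1+n\omega)^{2/3}.
$$
After enlarging $z_0$, we conclude in all cases that a sweep lowers $z$ by at least $c\min(1,z^{3/2}/n)$ whenever $z\ge z_0$.

Initially $z\le Cn\log n$, by (A.15). At most $Cn\log n$ sweeps can therefore lower $z$ by $c$ or more. The argument of Step 3 bounds the number of other sweeps with $z\ge z_0$ by $Cn$. Once $z\le z_0$, Theorem 5.1(3) gives statement 2.

*Step 5: lower bound.* Apply (A.11) with $w(x_1,x_2)=1_{\{x_1=x_2\}}$. The U-statistic is a function of the partition, and $F=\sum_kp_k^2$.

This $F$ is not almost surely constant. Otherwise the Mecke formula would make $(T^2F+s^2)/(T+s)^2$ constant for $s$ in an interval, which is impossible since $T>0$. So the partition chain has relaxation time at least $cn^2$ for large $n$, and by (A.8) this holds for both updates. For a reversible chain, the time to reach total variation distance $1/4$ is at least $(t_{\rm rel}-1)\log2$ (Levin and Peres [20], Theorem 12.5). ∎

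### A.8. Proof of Proposition 5.1

Let $p_1\ge p_2\ge\cdots$ be the weights of $P$. Almost surely, either $p_2/p_1>0.9$ or $p_2/p_1<0.3$. Both events have positive probability; call the first one $H$. Let $f_n$ be the indicator that the second largest cell of $\mathbf p_n$ exceeds half the largest. If every empirical frequency is within $p_1/10$ of its weight, then $f_n=1_H$.

Given the largest jump $s_1$, the other jumps form a Poisson process on $(0,s_1)$ with intensity at most $ds/s$. Therefore
$$
Ee^{1/p_1}\le\exp\Big(1+\int_0^1\frac{e^v-1}{v}\,dv\Big)<\infty,
$$
and so $\mathbb P(p_1<n^{-1/3})\le Ce^{-n^{1/3}}$.

Given $P$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that some frequency errs by more than $\delta$ by $2e^{-n\delta^2/2}$. Hence $\mathbb P(f_n\ne1_H)\le Ce^{-cn^{1/3}}$.

It follows that $\operatorname{Var}f_n\to\operatorname{Var}1_H>0$. By symmetry, $\mathcal E(f_n)\le\|f_n-f_{n-1}\|^2\le Ce^{-cn^{1/3}}$. This gives the bound on $t_n$, and Theorem 5.1(1) gives $C_*=\infty$. ∎
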